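\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\epsilon}
\newcommand{\1}{\mathbf{1}}

\title{Learning Neurons with Adversarial Label Noise\\ under Arbitrary Gaussian Mixtures}
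\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a single neuron, or a neural network of fixed size, with respect to the $L_2^2$-loss when the labels are adversarial. Known efficient learners typically need the examples to come from one Gaussian or one similarly regular distribution. We allow an arbitrary unknown mixture of $K$ Gaussians, with no assumption on separation or mixing weights. More generally, we allow any distribution whose density is at most a sum of $K$ Gaussian densities. For every constant $\alpha>0$, we achieve error $(1+\alpha)\,\opt+\eps$ in time polynomial in the dimension, $K$, $1/\eps$, and the bit size of the Gaussians. In particular:
\begin{itemize}
\item We obtain a polynomial-time approximation scheme for a single neuron with any unknown monotone activation, any bias, and weights of any norm.
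\item The same guarantee holds for ReLU and sigmoid networks with a constant number of neurons and, under the 0-1 loss, for any function of a constant number of halfspaces.
\end{itemize}
The mixture itself cannot be learned in polynomial time under standard lattice assumptions. Our learners rest instead on a structural result: any such distribution can be efficiently written, up to a small remainder, as an average of reweightings that have inverse-polynomial mass and nearly Gaussian moments in every direction.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A single neuron is a function $x\mapsto\sigma(w\cdot x)$, where $w\in\R^d$ and $\sigma:\R\to\R$ is a monotone activation. Fitting one to data with arbitrary labels is the most basic question about the noise tolerance of neural networks.

\begin{definition}[Learning with Adversarial Label Noise]
Let $\mathcal F$ be a class of real functions on $\R^d$, and let $D$ be a distribution on $\R^d\times[0,1]$ with $x$-marginal $D_x$. Put $\opt=\inf_{f\in\mathcal F}\E_D[(f(x)-y)^2]$. A $C$-approximate learner receives $\eps>0$ and independent samples from $D$. With high probability, it returns an efficiently computable $h$ with $\E_D[(h(x)-y)^2]\le C\,\opt+\eps$.
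\end{definition}

Bounded labels are only a normalization; see Remark~\ref{rem:labels}. Two hardness results, both under lattice assumptions, limit what can be hoped for in polynomial time. If $D_x$ is arbitrary, no constant $C$ is achievable \cite{DKMR22,Tie23}. Even if $D_x$ is Gaussian, $C=1$ is not achievable \cite{DKR23}. The best possible outcome is therefore a factor $1+\alpha$ for every constant $\alpha>0$, under as wide a class of marginals as possible.

\paragraph{Related Prior Work}
Following \cite{DGKKS20}, Diakonikolas, Kontonis, Tzamos, and Zarifis \cite{DKTZ22} asked for constant-factor learners for single neurons under well-behaved distributions. They obtained them by gradient descent for two families of known activations, containing the ReLU and the sigmoid. Their marginals are isotropic, have exponential tails, and have density bounded below near the origin. Arbitrary unknown monotone activations were later handled, with a constant factor, under the standard Gaussian \cite{WZDD25}. For halfspaces, there is an approximation scheme on the sphere \cite{Dan15} and a constant-factor learner under log-concave marginals \cite{ABL17,Zhe26}.

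The closest works to ours are \cite{DKM26,DIKM26}. Diakonikolas, Kane, and Ma \cite{DKM26} achieve error $(1+\alpha)\opt+\eps$ for Boolean multi-index models under a log-concave marginal, in time $\poly(d)2^{\mathrm{polylog}(1/\eps)}$. Diakonikolas, Iakovidis, Kane, and Ma \cite{DIKM26} achieve this error under marginals that are smooth with respect to the standard Gaussian. When the density ratio is at most $K$, their running time is quasi-polynomial in $K/\eps$.

All of these results measure the data against one reference distribution with one geometry. Data that come from many subpopulations have no such geometry, and the standard model for them is a Gaussian mixture. Halfspaces have been learned under mixtures with an additional margin assumption \cite{She25}. Without such an assumption, one might try to learn the mixture first. For $K$ components, this takes $d^{\Omega(K)}$ time in the statistical query model \cite{DKS17}, and super-polynomial time under lattice assumptions \cite{BRST21}. This leaves the following question.

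\begin{center}
\emph{Can neurons be learned with adversarial label noise under an arbitrary Gaussian mixture,\\ in time polynomial in the number of components?}
\end{center}

We show that they can, with an approximation factor arbitrarily close to one.

\subsection{Our Results}

\paragraph{Distributional Assumptions}
We need only an upper bound on the density.

\begin{definition}[Dominated Distributions]\label{def:dom}
Let $K,B$ be positive integers. A distribution $D_x$ on $\R^d$ is $(K,B)$-dominated if $D_x\le\nu_1+\dots+\nu_K$ as measures, where each $\nu_i=\N(m_i,\Sigma_i)$ satisfies $\|m_i\|_2\le2^B$ and $2^{-B}I\preceq\Sigma_i\preceq2^BI$.
\end{definition}

The learner knows $K$ and $B$, but not the $\nu_i$. A mixture of $K$ such Gaussians is $(K,B)$-dominated whatever its weights. The $\nu_i$ may repeat, so a distribution that is at most $H$ times a $(K,B)$-dominated one is $(\lceil H\rceil K,B)$-dominated. The class thus also contains mixtures truncated to arbitrary unknown sets of inverse-polynomial mass.

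\paragraph{Function Classes}
We restrict only the topology of the level sets of the target.

\begin{definition}[Simple Sets and Functions]\label{def:simple}
A Borel set $A\subseteq\R^d$ is $k$-simple if (a) membership in $A$ depends only on the projection onto some subspace of dimension at most $k$, and (b) for every affine subspace $F$, each of $F\cap A$ and $F\setminus A$ has at most $k$ connected components. A function $f$ is $k$-simple if $\{f>s\}$ is $k$-simple for every $s\in\R$.
\end{definition}

Every neuron with a monotone activation is $1$-simple. A network with $n$ neurons, arbitrary weights and biases, and activations such as the ReLU, threshold, sigmoid, or softplus is $k$-simple for a $k$ that depends only on $n$. Functions of a few halfspaces and low-dimensional convex sets are simple as well (Appendix~\ref{app:examples}).

\paragraph{Reweighting Mixtures}
Our structural result makes a mixture look like one Gaussian without identifying its components.

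\begin{theorem}[Informal: Gaussian Reweighting]\label{thm:inf-struct}
Fix $t$ and $\delta>0$. From samples of a $(K,B)$-dominated distribution, one can compute in time $\poly(d,K,B)$ a random weight function $r:\R^d\to[0,1]$ with the following properties. With probability $1-\delta$, it keeps an inverse-polynomial fraction of the mass, and the reweighted distribution matches the first $t$ moments of a Gaussian up to $\delta$ in every direction. The reweighted distributions average to the original one, up to mass $\delta$.
\end{theorem}

\paragraph{Learning Neurons and Networks}
Our main algorithmic result is the following.

\begin{theorem}[Informal: Approximation Scheme under Gaussian Mixtures]\label{thm:inf-main}
Fix $k$ and $\alpha>0$. Under every $(K,B)$-dominated marginal, the class of all $k$-simple functions can be learned to $L_2^2$-error $(1+\alpha)\opt+\eps$ in time $\poly(d,K,B,1/\eps)$. The same holds for $k$-simple sets under the 0-1 loss.
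\end{theorem}

Neither the approximation factor nor the degree of the polynomial depends on $K$. To our knowledge, a running time polynomial in $K$ is new even for an intersection of two halfspaces with noiseless labels. When all $\nu_i$ are the standard Gaussian, the theorem replaces the quasi-polynomial dependence on $K/\eps$ in \cite{DIKM26} by a polynomial one, for functions of halfspaces and low-dimensional convex sets.

The hypothesis is improper. This is inherent: $K$ very narrow Gaussians encode any data set of size $K$, and approximating the best halfspace on a data set within a constant factor is NP-hard \cite{ABSS97}. The result has two other limitations. The degree of the polynomial is a large function of $k$ and $\alpha$, which we do not estimate. Also, general log-concave distributions need not be dominated by polynomially many Gaussians, so our class of marginals is incomparable with those of \cite{DKTZ22,DKM26}.

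\paragraph{Techniques}
The plan of cutting a distribution into pieces with good moments and then boosting comes from \cite{DKM26,DIKM26}. Those algorithms search for a direction in which the moments are wrong. We never find such a direction. We draw one point from the distribution and reveal noisy information about it, and the weight function is the likelihood of what has been revealed. A sum-of-squares relaxation chooses what to reveal, and it is never rounded. The core of the proof is a potential function showing that $O(\log(dKB))$ bits suffice.

Revealing information gradually is the idea behind stochastic localization \cite{Eld13,EM22} and correlation rounding \cite{BRS11}. Sum-of-squares moment bounds were introduced for mixtures in \cite{HL18,KSS18}, and we use the certifiability theorem of \cite{DHPT25}. Our boosting procedure for the $L_2^2$-loss adapts outcome indistinguishability \cite{DKRRY21,GHKRW23} to a multiplicative guarantee.

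\section{Preliminaries}

\paragraph{Basic Notation}
We write $\hat x=(1,x)\in\R^{d+1}$. For a function $r\ge0$, $D_r$ is the distribution proportional to $r\cdot D$. Logarithms are natural. Algorithms use real arithmetic and standard numerical primitives, including semidefinite programming to inverse-polynomial additive accuracy.

\paragraph{Information Theory}
We write $H$ for entropy, $H_2$ for binary entropy, and $I(\cdot\,;\cdot)$ for mutual information. Let $O$ be the output of a channel with input $X\sim\rho$. We write $\rho_O$ for the posterior law of $X$, and $\nu_O$ for the posterior computed from another prior $\nu$. With $\rho^O$ and $\nu^O$ denoting the two output laws, the chain rule gives
\begin{align}
\E\,\KL(\rho_O\|\nu)&=\KL(\rho\|\nu)+I(X;O),\label{eq:chain1}\\
\E\,\KL(\rho_O\|\nu_O)&=\KL(\rho\|\nu)-\KL(\rho^O\|\nu^O).\label{eq:chain2}
\end{align}
If $Z$ and $O$ are independent given $X$, then
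\begin{equation}\label{eq:chain3}
I(X;O)=I(Z;O)+I(X;O\mid Z),\qquad I(X;Z\mid O)=I(X;Z)-I(Z;O).
\end{equation}
A distribution on $\R$ with mean $m'$ has divergence at least $(m'-m)^2/(2s^2)$ from $\N(m,s^2)$.

\paragraph{Sums of Squares}
Let $t\ge4$ be a power of two. For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2t$ in $v\in\R^d$, with $\pE1=1$, that is nonnegative on squares and vanishes on multiples of $\|v\|_2^2-1$. Evaluation at a unit vector is an example. Linear objectives can be optimized over pseudo-expectations in time $d^{O(t)}$.

Nonnegative quadratic forms, binary forms, and univariate polynomials are sums of squares. Random polynomials satisfy $(\E pq)^2\preceq\E p^2\,\E q^2$. If $0\preceq p\preceq q$, then $p^j\preceq q^j$. Iterating these facts shows that a random linear form $z$ satisfies
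\begin{equation}\label{eq:sos1}
(\E z^2)^t\preceq(\E z^t)^2\preceq\E z^{2t}.
\end{equation}
They also show that every fixed polynomial $p$ of degree at most $t$ in $n$ variables satisfies
\begin{equation}\label{eq:sos2}
p(z_1,\dots,z_n)^2\preceq C_p\Big(1+\sum_jz_j^2\Big)^t\preceq C_p'\Big(1+\sum_jz_j^{2t}\Big).
\end{equation}

\begin{fact}[Subgaussian Distributions are Certifiable \cite{DHPT25}]\label{fact:dhpt}
There is a universal constant $C$ such that the following holds. If $\Sigma\succ0$ and $\E e^{\lambda\cdot X}\le e^{\lambda^\top\Sigma\lambda}$ for all $\lambda\in\R^d$, then $\E(v\cdot X)^{2t}\preceq(Ct\,v^\top\Sigma v)^t$.
\end{fact}

This is proved in \cite{DHPT25} for $\Sigma=I$, and the general case is a linear change of variables.

\section{Reweighting a Mixture to Match Gaussian Moments}\label{sec:struct}

This section involves no labels, and $D$ denotes a distribution on $\R^d$. The letters $C,c$ denote positive constants that depend only on $t$ and $\delta$.

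\begin{theorem}[Gaussian Reweighting]\label{thm:struct}
For every integer $t\ge1$ and every $\delta\in(0,1)$, there is an algorithm that takes samples from a $(K,B)$-dominated distribution $D$ and runs in time $(2dKB)^C$. On an event $\mathcal G$ of probability at least $1-\delta$, it returns an efficiently computable $r:\R^d\to[0,1]$ and an invertible affine map $u:\R^d\to\R^d$ such that:
\begin{enumerate}
\item $\E_D[r]\ge(2dKB)^{-C}$, and $\|u(x)\|_2\le(2dKB)^C$ whenever $r(x)>0$.
\item $|\E_{D_r}[(v\cdot u(x))^\ell]-\E_{g\sim\N(0,1)}[g^\ell]|\le\delta$ for every unit vector $v$ and every $\ell\le t$.
\end{enumerate}
Moreover, $\E[\1_{\mathcal G}\,D_r(S)]\le D(S)$ for every Borel set $S$.
\end{theorem}

We may assume that $t\ge4$ is a power of two. The algorithm draws one point $X\sim D$, the \emph{anchor}, and starts with $r\equiv1$. It uses the anchor only through the following three operations.
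\begin{itemize}
\item A \emph{test} with a set $S$ aborts if $X\notin S$, and otherwise multiplies $r$ by $\1_S$.
\item A \emph{linear observation} with an affine function $q$ reveals $O=q(X)+g$, where $g\sim\N(0,1)$, and multiplies $r$ by $\exp(Oq-q^2/2)$.
\item A \emph{binary observation} with a function $q$ satisfying $|q|\le1/2$ on $\{r>0\}$ reveals a sign $O$ with mean $q(X)$, and multiplies $r$ by $1+Oq$.
\end{itemize}
The \emph{history} consists of the revealed outcomes, the auxiliary samples, and the random choices of the functions $q$. By Bayes' rule, $X$ has law $D_r$ given the history.

We measure non-Gaussianity by the failure of Stein's identity. For a real random variable $z$, let
\[
\Delta_\ell(z)=\Cov(z,z^\ell)-\ell\,\Var(z)\,\E[z^{\ell-1}].
\]
This vanishes for every Gaussian, whatever its mean and variance.

A pseudo-expectation defines a finite-dimensional Hilbert space $\mathcal H$ of polynomials of degree at most $t$, with $\langle p,q\rangle=\pE[pq]$. Let $\psi$ map $\R^d$ to $\mathcal H$ or to $\mathcal H\oplus\mathcal H$. We write $Q_\psi(x)$ for the sum of the coordinates of $\psi(x)$ in an orthonormal basis, taken with independent random signs. Averaged over the signs, $Q_\psi(x)Q_\psi(x')$ equals $\langle\psi(x),\psi(x')\rangle$.

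The constants $\kappa,L,\gamma,C_1,C_0$ will be chosen in this order, and we set
\[
P=C_0\,dKB,\qquad\theta=P^{-5t},\qquad N=P^{11t},\qquad\Gamma=P^{C_1}.
\]

\begin{center}
\fbox{\parbox{6in}{
\textbf{Input:} Sample access to $D$. \quad\textbf{Output:} A weight function and an affine map.
\begin{enumerate}
\item Draw the anchor. Set $r\equiv1$ and $W=4^{-P}I_{d+1}$. Test $\|\hat x\|_2\le2^P$.
\item Repeat for at most $N$ rounds, estimating moments of $D_r$ from fresh samples:
\begin{enumerate}
\item \emph{Slab step.} If the empirical second moment matrix of $W^{1/2}\hat x$ has a unit eigenvector $e$ with eigenvalue below $P^{-3}$, test $|e\cdot W^{1/2}\hat x|\le1$, set $W\gets W^{1/2}(I+ee^\top)W^{1/2}$, and start the next round. Otherwise, let $u$ be the affine map that gives this sample mean $0$ and covariance $I$, and write $z=v\cdot u(x)$.
\item \emph{Tail step.} If some $\pE$ has $\pE\,\E_{D_r}[z^{2t}]>L$, make a binary observation with $\theta Q_\psi$, where $\psi(x)=z^t$.
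\item \emph{Moment step.} Otherwise, if some $\pE$ and $2\le\ell<t$ have $|\pE\,\Delta_\ell(z)|>2\kappa$ under $D_r$, do one of the following, each with probability $1/2$:
\begin{enumerate}
\item Pick $\xi$ from an orthonormal eigenbasis of $\pE[vv^\top]$ with probability equal to its eigenvalue, and make a linear observation with $\theta\,\xi\cdot u$.
\item Make a binary observation with $\gamma\theta Q_\psi$, where $\psi(x)=(z,z^2)$.
\end{enumerate}
\item If neither (b) nor (c) applied, return $(r/\Gamma,u)$. Otherwise test $r(x)\le\Gamma$.
\end{enumerate}
\end{enumerate}}}

\smallskip
Algorithm 1: Gaussian Reweighting
\end{center}

We call a run \emph{valid} as long as $\E_D[r]\ge1/P$ and all estimates have been accurate. Accurate means that the second moment matrix in (a) has operator norm error at most $P^{-4}$, and that the optima in (b) and (c) are computed to within $\kappa$. Validity is determined by the history, and the analysis stops a run as soon as it becomes invalid. The slab steps only keep the data bounded, in the spirit of the outlier removal of \cite{BFKV98}. The next lemma is proved in Appendix~\ref{app:struct}.

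\begin{lemma}[Boundedness]\label{lem:bounded}
A valid run has at most $P^2$ slab steps, and the first test and the slab tests abort with total probability at most $3/P$. Whenever $u$ is defined, $\|u\|_2\le P^3$ on $\{r>0\}$, and the second moment matrix of $(1,u)$ under $D_r$ is within $1/P$ of $I$ in operator norm.
\end{lemma}

In particular $|Q_\psi|\le P^{4t}$ on $\{r>0\}$, so the binary observations are well defined. At the start of a round of a valid run we have $D_r\le P\Gamma\cdot D$, and all quantities to be estimated are polynomially bounded. Rejection sampling with $P^C$ samples per round therefore makes all estimates accurate, except with probability $1/P$.

The \emph{cost} of a tail or moment step is the expected increase of $\log r(X)$, given the history. The main task is to show that the expected total cost is $O(\log P)$.

\begin{proposition}[Every Observation Makes Progress]\label{prop:progress}
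For every $\kappa\in(0,1)$ there are constants $L,\gamma$ and a function $\Phi\ge0$ of the history, equal to $0$ after an abort, such that in a valid run:
\begin{enumerate}
\item After the first test, $\Phi\le C\log(2K)$.
\item A test that aborts with probability $p$ increases $\Phi$ by at most $5H_2(p)$ in expectation.
\item A tail or moment step of cost $\omega$ decreases $\Phi$ by at least $c\max(\omega,\theta^2)$ in expectation.
\end{enumerate}
The constants $C,c$ here do not depend on $C_0$ or $C_1$.
\end{proposition}

\paragraph{Proof Sketch of Proposition~\ref{prop:progress}}
The posterior $D_r$ is a mixture of $K$ components, which reweighting has made non-Gaussian. Its moments can be wrong for three reasons, and $\Phi$ has a term for each.

First, the components may differ from one another. A binary observation then reveals information about which component contains the anchor, and there are only $\log K$ units of such information. Second, one component may have heavy tails. We split it into subgaussian pieces, and a binary observation reveals information about the piece. Third, one component may have light tails but violate Stein's identity. A linear observation then brings it closer to a Gaussian. Binary observations can undo this last kind of progress, which is why the moment step weakens them by the factor $\gamma$.

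\subsection{The Potential Function}

Let $\rho$ be a bounded density with compact support, let $X\sim\rho$, and let $\nu=\N(m,\Sigma)$. Put $Y=X+G$, where $G\sim\N(0,\Sigma)$ is independent of $X$. Define
\[
\Psi_1=\KL(\rho\|\nu),\qquad
\Psi_2=\E\,\KL(\rho_Y\|\nu_Y),\qquad
\Psi_3=\inf_Z\Big\{I(X;Z)+\E\,\KL\big(\rho_Z\|\N(Z,\Sigma)\big)\Big\},
\]
where $Z$ ranges over random vectors in $\R^d$ jointly distributed with $X$. Let $\Psi(\rho,\nu)=\Psi_1+\Psi_2+3\Psi_3$. These quantities are nonnegative and affine invariant. By \eqref{eq:chain2} and the choice $Z=m$, we have $\Psi\le5\Psi_1$. Since $\nu_Y=\N((m+Y)/2,\Sigma/2)$, the two posterior means differ by
\[
e(Y)=\E[X\mid Y]-(m+Y)/2.
\]

The following lemma is a form of the optimality condition for nonparametric maximum likelihood \cite{Lin83}. Its proof is in Appendix~\ref{app:struct}. From now on, $Z$ denotes the minimizer that it provides.

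\begin{lemma}[Subgaussian Pieces]\label{lem:pieces}
The infimum in $\Psi_3$ is attained by a $Z$ such that, almost surely, $\E[e^{\lambda\cdot(X-Z)}\mid Z]\le e^{\lambda^\top\Sigma\lambda}$ for all $\lambda$. In particular, $\E[X\mid Z]=Z$.
\end{lemma}

\begin{lemma}[Effect of an Observation on One Component]\label{lem:effect}
\leavevmode
\begin{enumerate}
\item For the output $O$ of any channel,
\[
\E\,\Psi(\rho_O,\nu)-\Psi(\rho,\nu)\le-I(X;O)+6I(X;O\mid Z)\le5I(X;O).
\]
\item If $O=\xi\cdot X+g$ with $g\sim\N(0,1)$, then $\nu_O$ is Gaussian and
\[
\E\,\Psi(\rho_O,\nu_O)-\Psi(\rho,\nu)\le-\frac{\E[(\xi\cdot e(Y))^2]}{2+\xi^\top\Sigma\xi}.
\]
\item There is a Gaussian $\nu'$ with $\Psi(\rho,\nu')\le\Psi(\rho,\nu)$ and $\Cov(\nu')\preceq4\Cov(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $Y$, $Z$, and $O$ to be independent given $X$.

(1) By \eqref{eq:chain1}, $\Psi_1$ increases on average by $I(X;O)$, and $\Psi_2$ by $I(X;O\mid Y)\le I(X;O)$. For $\Psi_3$, we keep the same $Z$. By \eqref{eq:chain1} and \eqref{eq:chain3}, the average increase is at most $-I(Z;O)+I(X;O\mid Z)=-I(X;O)+2I(X;O\mid Z)$. Adding these bounds with weights $1,1,3$ gives the claim.

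(2) The covariance $\Sigma'$ of $\nu_O$ satisfies $\Sigma'^{-1}=\Sigma^{-1}+\xi\xi^\top$. By \eqref{eq:chain2}, $\Psi_1$ does not increase on average. The posterior of $\N(Z,\Sigma)$ given $O$ is $\N(Z',\Sigma')$, where $Z'=\Sigma'(\Sigma^{-1}Z+O\xi)$ is an invertible function of $Z$ for each $O$. Using $Z'$ in the new infimum, \eqref{eq:chain2} and \eqref{eq:chain3} show that $\Psi_3$ does not increase on average either.

By \eqref{eq:chain2} and data processing, reducing the covariance of the noise $G$ can only decrease $\Psi_2$. So the average new value of $\Psi_2$ is at most $\E\,\KL(\rho_{Y,O}\|\nu_{Y,O})$, with the old $Y$. By \eqref{eq:chain2}, this is the old value minus the expected divergence between the laws of $O$ under $\rho_Y$ and under $\nu_Y$. Their means differ by $\xi\cdot e(Y)$, and the second is Gaussian with variance $1+\xi^\top\Sigma\xi/2$. The claim follows.

(3) If $\Sigma\not\preceq4\Cov(\rho)$, choose $\xi$ with $\xi^\top\Sigma\xi=1$ and $\Var(\xi\cdot X)<1/4$. Let $\varphi(x)=(\xi\cdot(x-\E X))^2/2$, so that $\E_\rho\varphi\le1/8$. Replace $\nu$ by the Gaussian proportional to $e^{-\varphi}\nu$, whose inverse covariance is $\Sigma^{-1}+\xi\xi^\top$.

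The change in $\Psi_1$ is $\E_\rho\varphi+\log\E_\nu e^{-\varphi}\le\frac18-\frac12\log2$. The same identity given $Y$, together with $\varphi\ge0$ and the reduction of the noise, shows that $\Psi_2$ increases by at most $\frac18$. Keeping the same $Z$, the change in $\Psi_3$ is at most $\frac12\E(\xi\cdot(X-Z))^2-\frac12\log2$. This is negative because $Z=\E[X\mid Z]$. Thus $\Psi$ decreases by an absolute constant. Since $0\le\Psi<\infty$, finitely many such replacements give $\nu'$.
\end{proof}

After the first test, $D_r\le2\sum_i\nu_i$. We can therefore write $D_r=\sum_i\pi_i\rho_i$ with $\pi_i\rho_i\le2\nu_i$, and view the anchor as drawn together with a hidden index $J\sim\pi$. At later times, $\pi$ is the law of $J$ given the history, and $\rho_i$ is the law of $X$ given the history and $J=i$. Indices with $\pi_i=0$ are ignored.

The analysis also updates the Gaussians $\nu_i$. After a linear observation, it replaces each by its posterior. Before every step, it applies Lemma~\ref{lem:effect}(3), so that their covariances satisfy
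\begin{equation}\label{eq:refit}
\Sigma_i\preceq4\Cov(\rho_i).
\end{equation}
For a large constant $a$, we define
\[
\Phi=a\,H(\pi)+\sum_i\pi_i\,\Psi(\rho_i,\nu_i).
\]

\subsection{Proof of Proposition~\ref{prop:progress}}

Initially $\KL(\rho_i\|\nu_i)\le\log(2/\pi_i)$, so $\Phi\le(a+5)\log(2K)$. This is item 1. For any observation $O$, the expected change in $\Phi$ is
\begin{equation}\label{eq:change}
-a\,I(J;O)+\sum_i\pi_i\,\E[\text{change in }\Psi(\rho_i,\nu_i)\mid J=i].
\end{equation}
A test has $I(X;O\mid J)\le H_2(p)$, and setting $\Phi$ to zero after an abort only lowers it. So item 2 follows from Lemma~\ref{lem:effect}(1).

For item 3, we work in the coordinates $u$, so that $z=v\cdot X$. We write $\E$ for expectation under $D_r$ and $\E_i$ for expectation under $\rho_i$. For a map $\psi$, let
\[
V=\E\|\psi(X)\|^2,\qquad S=\|\E\psi(X)\|^2,\qquad\beta=\sum_i\pi_i\|\E_i\psi(X)-\E\psi(X)\|^2.
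\]
Thus $\beta$ is the variance between components, and $V-S-\beta$ is the variance within them. Let $w=\sum_i\pi_i\E_i\|\psi(X)-\psi(Z_i)\|^2$, where $Z_i$ is the minimizer for $(\rho_i,\nu_i)$.

\begin{claim}\label{clm:binary}
A binary observation with $\lambda Q_\psi$ has cost at most $\lambda^2V$. The expected change in $\Phi$ is at most
\[
\lambda^2\Big(-\tfrac a2\beta+\min\big\{4V,\ -\tfrac12(V-S-\beta)+4w\big\}\Big).
\]
\end{claim}

\begin{proof}
Let $j(s)=\log2-H_2((1+s)/2)$. Then $j(0)=j'(0)=0$, and $1\le j''\le4/3$ on $[-1/2,1/2]$. Fix the signs and write $q=\lambda Q_\psi(X)$. The cost is $\E j(q)\le\E q^2$. If $U$ is independent of $O$ given $X$, then $I(U;O)=\E j(\E[q\mid U])-j(\E q)$. This lies between $\frac12$ and $\frac23$ times $\Var(\E[q\mid U])$. Applying this also conditionally, and averaging over the signs, gives
\[
I(J;O)\ge\tfrac12\lambda^2\beta,\qquad
\tfrac12\lambda^2(V-S-\beta)\le I(X;O\mid J)\le\tfrac23\lambda^2V,\qquad
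I(X;O\mid J,Z_J)\le\tfrac23\lambda^2w.
\]
Substitute these bounds into \eqref{eq:change} and Lemma~\ref{lem:effect}(1).
\end{proof}

\paragraph{Estimating the Progress of a Tail Step}
Here $\psi=z^t$ and $V=\pE\,\E z^{2t}\ge L/2$. Let $z'=v\cdot(X-Z_i)$. For large $C$, the binary form $z^{2t}/32+Cz'^{2t}-(z^t-(z-z')^t)^2$ is nonnegative, and hence a sum of squares. By Lemma~\ref{lem:pieces}, Fact~\ref{fact:dhpt}, \eqref{eq:refit}, and \eqref{eq:sos1},
\[
\E_iz'^{2t}\preceq C(v^\top\Sigma_iv)^t\preceq C(\E_iz^2)^t\preceq C(\E_iz^t)^2.
\]
Since $\sum_i\pi_i\pE(\E_iz^t)^2=S+\beta$, we get $w\le V/32+C(S+\beta)$. By Claim~\ref{clm:binary}, the expected change in $\Phi$ is at most
\[
\theta^2\Big(-\tfrac38V-\big(\tfrac a2-C\big)\beta+CS\Big).
\]
It remains to see that $S$ is much smaller than $V$. Lemma~\ref{lem:bounded} gives $\E z^2\preceq2\|v\|_2^2$, so for every $s>0$,
\[
S=\pE(\E z^t)^2\le\pE[\E z^2\,\E z^{2t-2}]\le2\,\pE\,\E z^{2t-2}\le sV+C_s.
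\]
The last step uses a nonnegative univariate polynomial. Choosing $s$ small, and then $L$ and $a$ large, we find that $\Phi$ decreases by at least $\theta^2V/4$. The cost is at most $\theta^2V$ and $V\ge1$, so item 3 holds for tail steps.

\paragraph{Estimating the Progress of a Moment Step}
Here $\psi=(z,z^2)$ and $|\pE\Delta_\ell(z)|\ge\kappa$. Since the tail step did not apply, $\pE\,\E z^{2t}\le2L$. Let $e_i(Y)$ be the difference of posterior means for $(\rho_i,\nu_i)$, and put
\[
\mathcal E=\sum_i\pi_i\,\pE\,\E_i(v\cdot e_i(Y))^2.
\]

\begin{claim}\label{clm:stein}
We have $|\pE\Delta_\ell(z)|\le C\sqrt L\,(\sqrt{\mathcal E}+\sqrt\beta)$.
\end{claim}

\begin{proof}
Write $\Delta$ for $\Delta_\ell(z)$ under $D_r$, and $\Delta^i$ for the same quantity under $\rho_i$. Both are polynomials in $v$.

We first bound the average of the $\Delta^i$. Fix $i$, and let $g=v\cdot G$ and $s^2=v^\top\Sigma_iv$, so that $v\cdot Y=z+g$. By the definition of $e_i$, every square-integrable function $\phi$ of $Y$ satisfies
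\[
2\Cov_i(v\cdot e_i(Y),\phi)=\Cov_i(z-g,\phi).
\]
Let $p(y)=\E(y+\sqrt{-1}\,g')^\ell$, where $g'$ is an independent copy of $g$. This is the Hermite polynomial with $\E[p(z+g)\mid z]=z^\ell$. Gaussian integration by parts gives
\[
\Cov_i(z-g,p(z+g))=\Cov_i(z,z^\ell)-\ell s^2\E_iz^{\ell-1},\qquad
\Cov_i(z-g,z+g)=\Var_i(z)-s^2.
\]
Taking $\phi_i=p(z+g)-\ell\,\E_i[z^{\ell-1}](z+g)$ cancels $s^2$, and we obtain the polynomial identity
\[
\Delta^i=2\Cov_i(v\cdot e_i(Y),\phi_i).
\]
Now $\phi_i$ is a conditional expectation of a fixed real polynomial of degree $\ell$ in $z$, $g$, and independent copies of them. Also $\E g^{2t}\preceq C\,\E_iz^{2t}$ by \eqref{eq:refit} and \eqref{eq:sos1}. Hence \eqref{eq:sos2} gives $\sum_i\pi_i\pE\,\E_i\phi_i^2\le CL$. By Cauchy--Schwarz, $|\sum_i\pi_i\pE\Delta^i|\le C\sqrt{L\mathcal E}$.

Next we compare this average with $\Delta$. With $\mu_j=\E z^j$ and $\mu_j^i=\E_iz^j$,
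\[
\Delta-\sum_i\pi_i\Delta^i=\sum_i\pi_i\Big[(\mu_1^i-\mu_1)\big(\mu_\ell^i-\ell(\mu_1^i+\mu_1)\mu_{\ell-1}^i\big)+(\mu_2^i-\mu_2)\,\ell\mu_{\ell-1}^i\Big].
\]
Under $\sum_i\pi_i\pE$, the mean squares of $\mu_1^i-\mu_1$ and $\mu_2^i-\mu_2$ add up to $\beta$. By \eqref{eq:sos2}, the factors multiplying them have mean square at most $CL$. So the pseudo-expectation of the right side is at most $C\sqrt{L\beta}$ in absolute value.
\end{proof}

By Claim~\ref{clm:stein}, $\mathcal E+\beta\ge c_1$ for a constant $c_1\in(0,1)$ that depends only on $t,\kappa,L$.

For the linear observation, $\theta^2\xi^\top\Sigma_i\xi\le4\theta^2P^6\le2$, and the average of $\xi\xi^\top$ is $\pE[vv^\top]$. By \eqref{eq:change} and Lemma~\ref{lem:effect}(2), it decreases $\Phi$ by at least $\theta^2\mathcal E/4$. Its cost is $\theta^2\E(\xi\cdot X)^2/2\le\theta^2$.

For the binary observation, $V\le CL$ by \eqref{eq:sos2}. Choose the constant $\gamma\in(0,1)$ so that $4\gamma^2V\le c_1/8$, and increase $a$ so that $a\gamma^2\ge1/2$. By Claim~\ref{clm:binary}, this observation decreases $\Phi$ by at least $\theta^2(\beta/4-c_1/8)$, and its cost is at most $\theta^2$.

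Averaging the two cases, a moment step decreases $\Phi$ by at least $c_1\theta^2/16$ and costs at most $\theta^2$. This proves Proposition~\ref{prop:progress}.\qed

\subsection{Proof of Theorem~\ref{thm:struct}}

Let $\mathcal G$ be the event that the algorithm returns while the run is valid. We first bound the total cost. Each round contains at most one test. The conditional abort probabilities of these tests have expected sum at most $1$, and $H_2(p)\le p\log(eN)+1/N$. So the tests increase $\Phi$ by at most $5\log(eN)+5$ in total, in expectation. Since $\Phi\ge0$, Proposition~\ref{prop:progress} gives
\begin{equation}\label{eq:total}
\E\sum_{\text{tail and moment steps}}\max(\omega,\theta^2)\le C\log P,
\end{equation}
where $C$ does not depend on $C_0$ or $C_1$. We now bound each way in which $\mathcal G$ can fail.

\emph{Too many rounds.} By \eqref{eq:total}, the expected number of tail and moment steps is at most $CP^{10t}\log P$. There are at most $P^2$ slab steps. So all $N$ rounds are used with probability at most $1/P$.

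\emph{A test $r(x)\le\Gamma$ aborts.} Let $\Lambda$ be the logarithm of the product of all factors contributed by linear and binary observations, evaluated at the anchor when the run stops. By \eqref{eq:total}, $\E\Lambda\le C\log P$. Given $X$, each factor is the density of the outcome with respect to a standard Gaussian or a uniform sign. So the reciprocal of each factor has conditional mean $1$, and $\E\max(-\Lambda,0)\le\E e^{-\Lambda}\le1$. Therefore $\pr[\Lambda>\log\Gamma]\le(C\log P+1)/(C_1\log P)$. This is at most $\delta/2$ for large $C_1$.

\emph{The mass becomes too small.} Let $M=\E_D[r]$. If an observation changes $M$ to $M'$, then given the history its outcome has density $M'/M$ with respect to a standard Gaussian or a uniform sign. Similarly, a test is passed with probability $M'/M$. Hence $1/M$, set to zero after an abort, is a nonnegative supermartingale that starts at $1$. So $M$ ever drops below $1/P$ with probability at most $1/P$.

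The remaining tests and inaccurate estimates contribute at most $4/P$. Thus $\pr[\mathcal G]\ge1-\delta$ for large $C_0$.

On $\mathcal G$, item 1 follows from validity and Lemma~\ref{lem:bounded}. For item 2, fix a unit vector $v$ and let $\mu_j=\E_{D_r}(v\cdot u)^j$. For large $C_0$, Lemma~\ref{lem:bounded} gives $|\mu_1|\le\kappa$ and $|\mu_2-1|\le\kappa$. Evaluation at $v$ is a pseudo-expectation and the moment step did not apply, so
\[
|\mu_{\ell+1}-\mu_1\mu_\ell-\ell(\mu_2-\mu_1^2)\mu_{\ell-1}|\le3\kappa\qquad(2\le\ell<t).
\]
By induction, $\mu_1,\dots,\mu_t$ are within $C_t\kappa$ of the Gaussian moments, where $C_t\ge1$ depends only on $t$. We take $\kappa=\delta/C_t$.

Finally, $\mathcal G$ is determined by the history, so $\E[\1_{\mathcal G}D_r(S)]=\pr[\mathcal G\text{ and }X\in S]\le D(S)$.\qed

\section{Learning with Adversarial Label Noise}\label{sec:learn}

We now turn Theorem~\ref{thm:struct} into the learners of Theorem~\ref{thm:inf-main}. Both use the following weak learner.

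\begin{proposition}[Weak Learner]\label{prop:weak}
For every $k$ and $\eta\in(0,1)$, there are a constant $C$ and an algorithm with the following guarantee. Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with $(K,B)$-dominated marginal. Suppose that $|\E[y\1_A(x)]|\ge\eta$ for some $k$-simple set $A$. In time $(2dKB)^C\log(2/\tau)$, with probability $1-\tau$, the algorithm finds an efficiently computable $g:\R^d\to[-1,1]$ with $\E[y\,g(x)]\ge(2dKB)^{-C}$.
\end{proposition}

The proof uses a polynomial approximation lemma, which is proved in Appendix~\ref{app:learn}.

\begin{lemma}[Approximating Simple Sets]\label{lem:approx}
For every $k$ and $\eta>0$, there are $t$, $\delta>0$, and $C$ such that the following holds. Let $A\subseteq\R^{k'}$ be $k$-simple, where $k'\le k$. Let $U$ be a random vector in $\R^{k'}$ whose first $t$ moments in every direction are within $\delta$ of those of $\N(0,1)$. Then $\E|\1_A(U)-p(U)|\le\eta$ for some polynomial $p$ of degree at most $t$ with coefficients bounded by $C$.
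\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
By symmetry, assume $\E[y\1_A]\ge\eta$. Take $t$ and $\delta\le\eta/4$ from Lemma~\ref{lem:approx} for accuracy $\eta/4$, and apply Theorem~\ref{thm:struct} to $D_x$. The measure $D_x-\E[\1_{\mathcal G}(D_x)_r]$ is nonnegative and has mass at most $\delta$. Hence $\E[\1_{\mathcal G}\,\E_{D_r}[y\1_A]]\ge3\eta/4$. So, with probability at least $\eta/4$, the event $\mathcal G$ holds and $\E_{D_r}[y\1_A]\ge\eta/2$.

Invertible affine maps preserve $k$-simplicity. Thus $\1_A$ is the indicator of a $k$-simple set, evaluated at $k'\le k$ orthonormal linear forms in $u(x)$. Lemma~\ref{lem:approx} gives a polynomial $p$ in these forms with $\E_{D_r}[yp]\ge\eta/4$. When $p$ is expanded in monomials of $u$, the absolute values of the coefficients sum to at most $Cd^t$. So some signed monomial of degree at most $t$ has correlation at least $\eta/(4Cd^t)$ with $y$ under $D_r$.

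Multiply this monomial by $r$ and divide by its bound on $\{r>0\}$. By Theorem~\ref{thm:struct}(1), the result is a function $g$ as required. The algorithm makes $O(\log(2/\tau)/\eta)$ independent runs and lists the candidates from all signed monomials, clipped to $[-1,1]$. It returns the best one on a fresh sample.
\end{proof}

\subsection{The $L_2^2$-Loss}

\begin{theorem}[Learning Simple Functions]\label{thm:main}
For every $k$ and $\alpha\in(0,1)$, there are a constant $C$ and an algorithm with the following guarantee. Let $D$ be a distribution on $\R^d\times[0,1]$ with $(K,B)$-dominated marginal, and let $\eps,\tau\in(0,1)$. The algorithm uses $(2dKB/\eps)^C\log(2/\tau)$ samples and time. With probability $1-\tau$, it returns an $h$ such that, for every $k$-simple function $f$,
\[
\E[(h(x)-y)^2]\le(1+\alpha)\,\E[(f(x)-y)^2]+\eps.
\]
\end{theorem}

Let $n$ be a large enough integer of order $1/\eps$, and set $\eta=\alpha/36$ and $\zeta=n^{-3}$. We clip $f$ to $[0,1]$, which keeps it $k$-simple and does not increase its loss. We round the labels to $\mathcal Y=\{0,1/n,\dots,1\}$, which changes all losses by $O(1/n)$.

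The algorithm maintains a model $q(x)$ of the conditional law of $y$, which is a probability vector indexed by $\mathcal Y$. Its hypothesis $h(x)$ is the mean of $q(x)$, rounded to $\mathcal Y$. Let $\tilde y$ be a simulated label drawn from $q(x)$. For $b,s\in\mathcal Y$, define two measures on $\R^d$:
\[
\mu^+_{b,s}(A)=\pr[x\in A,\ h(x)=b,\ y=s],\qquad
\mu^-_{b,s}(A)=\pr[x\in A,\ h(x)=b,\ \tilde y=s].
\]
Let $m_{b,s}$ be the sum of their masses. We call $q$ \emph{good} if
\begin{equation}\label{eq:good}
|\mu^+_{b,s}(A)-\mu^-_{b,s}(A)|\le\eta\,m_{b,s}+\zeta\qquad\text{for all $b,s$ and all $k$-simple $A$.}
\end{equation}
Theorem~\ref{thm:main} follows from the next two claims.

\begin{claim}\label{clm:find}
A good model can be found with probability $1-\tau$ within the stated time.
\end{claim}

\begin{proof}
Suppose that \eqref{eq:good} fails for some $b,s$. Then $m_{b,s}>\zeta$. Give $\mu^+_{b,s}$ the label $+1$ and $\mu^-_{b,s}$ the label $-1$, and normalize their sum. The resulting distribution can be sampled by rejection. Its marginal is at most $(2/\zeta)D_x$, and it satisfies the hypothesis of Proposition~\ref{prop:weak}. We thus find $g$ with $|g|\le1$ and $\int g\,d(\mu^+_{b,s}-\mu^-_{b,s})\ge2\lambda$, where $\lambda=(2dKB/\eps)^{-C}$ for a suitable $C$.

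The algorithm starts from a constant model. In each iteration it runs the weak learner for all pairs $b,s$, with a fixed sample budget, and estimates the resulting integrals to within $\lambda/2$. If no estimate reaches $3\lambda/2$, it stops, and then $q$ is good. Otherwise it has found $b,s,g$ whose integral is at least $\lambda$. It replaces $q(x)$ by the Euclidean projection of
\[
q(x)+\lambda\,g(x)\,\1\{h(x)=b\}\,\mathbf e_s
\]
onto the probability simplex, where $\mathbf e_s$ is a standard basis vector.

This update decreases $\E\|q(x)-\mathbf e_y\|_2^2\in[0,2]$ by at least $2\lambda^2-\lambda^2$. So there are at most $2/\lambda^2$ iterations, and $q$ can be evaluated in polynomial time by replaying them. A union bound over all calls and estimates completes the proof.
\end{proof}

\begin{claim}
If $q$ is good, then $\E[(h(x)-y)^2]\le(1+\alpha)\E[(f(x)-y)^2]+O(1/n)$.
\end{claim}

\begin{proof}
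Let $R=y-h(x)$, $\tilde R=\tilde y-h(x)$, and $F=f(x)-h(x)$. Since $h$ is the rounded mean of $q$, we have $|\E[\tilde RF]|\le1/n$. Moreover,
\begin{equation}\label{eq:cross}
\E[RF]-\E[\tilde RF]=\sum_{b,s}(s-b)\int(f-b)\,d(\mu^+_{b,s}-\mu^-_{b,s}).
\end{equation}
Fix $b,s$ and let $T=|s-b|$. The truncation of $f-b$ to $[-T,T]$ equals $\int_{-T}^T\1\{f>b+z\}\,dz-T$. Apply \eqref{eq:good} to these level sets and to $\R^d$. The truncated part then contributes at most $3T^2(\eta\,m_{b,s}+\zeta)$ to \eqref{eq:cross}. Since $T\max(|F|-T,0)\le F^2/4$, the remaining part contributes at most $\frac14\int F^2\,d(\mu^+_{b,s}+\mu^-_{b,s})$. Summing over $b,s$ gives
\[
\E[RF]\le3\eta\,(\E R^2+\E\tilde R^2)+\tfrac12\E F^2+O(1/n).
\]
Condition \eqref{eq:good} for $A=\R^d$ also gives $\mu^-_{b,s}(\R^d)\le2\mu^+_{b,s}(\R^d)+2\zeta$. Hence $\E\tilde R^2\le2\E R^2+O(1/n)$, and
\[
\E[(y-f(x))^2]=\E R^2-2\E[RF]+\E F^2\ge(1-18\eta)\,\E R^2-O(1/n).
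\]
The claim follows because $1/(1-\alpha/2)\le1+\alpha$.
\end{proof}

\begin{remark}[Unbounded Labels]\label{rem:labels}
\emph{Suppose only that $\E y^4\le M^4$. Clipping the labels at $M^2/\sqrt{\eps'}$ changes them by at most $\eps'$ in $L_2^2$. Take $\eps'$ to be a small multiple of $\alpha\eps$, rescale, and apply Theorem~\ref{thm:main} with a smaller $\alpha$. By the triangle inequality, the same guarantee holds for the original labels, with an additional $\poly(M)$ factor in the running time.}
\end{remark}

\subsection{The 0-1 Loss}

For labels in $\{\pm1\}$, write $\err(h)=\pr[h(x)\ne y]$.

\begin{theorem}[Learning Simple Sets]
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with $(K,B)$-dominated marginal. With the resources and success probability of Theorem~\ref{thm:main}, one can find a classifier $h$ such that $\err(h)\le(1+\alpha)\err(2\1_A-1)+\eps$ for every $k$-simple set $A$.
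\end{theorem}

\begin{proof}
We use agnostic boosting as in \cite{KK09,Fel10}. Let $\varphi(z)=1-z$ for $z\le0$ and $\varphi(z)=e^{-z}$ for $z>0$. Maintain a function $F$, initially zero. Let $h=\mathrm{sign}(F)$, $w=\min(1,e^{-yF(x)})$, and $m=\E w$. If $|g|\le1$ and $\E[wyg]\ge\lambda$, then adding $\lambda g$ to $F$ decreases $\E\varphi(yF(x))$ by at least $\lambda^2/2$. So there can be at most $2/\lambda^2$ such updates.

Set $\eta=\alpha/6$ and $\zeta=\eps/4$. As candidates for $g$, use $\pm h$ and the output of Proposition~\ref{prop:weak} on the distribution reweighted by $w$. When $m\ge\zeta$, the marginal of this distribution is at most $D_x/\zeta$. Choose an inverse-polynomial $\lambda\le\zeta/2$ and a stopping rule as in Claim~\ref{clm:find}. When the updates stop, $|\E[wyh]|\le\zeta$, and $|\E[wy\1_A]|\le\eta m+\zeta$ for all $k$-simple $A$, including $\R^d$.

Since $w=1$ wherever $h$ errs, $\E[wyh]=m-2\err(h)$. For $f=2\1_A-1$, we have $m-2\err(f)\le\E[wyf]\le3\eta m+3\zeta$. Combining these,
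\[
\err(h)\le\frac{m+\zeta}2\le\frac{\err(f)+3\zeta/2}{1-3\eta}+\frac\zeta2\le(1+\alpha)\err(f)+\eps.\qedhere
\]
\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:struct}}\label{app:struct}

\subsection{Proof of Lemma~\ref{lem:bounded}}

We take $C_0$ large enough that $\Gamma\le2^P$ and $P\ge22(d+1)$. By Markov's inequality, the first test aborts with probability at most $K(1+4^B+d2^B)4^{-P}\le1/P$. After $j$ slab steps,
\[
\det W=2^j4^{-P(d+1)},\qquad\hat x^\top W\hat x\le j+1\quad\text{on }\{r>0\}.
\]
Suppose that the run is still valid after $j=P^2$ slab steps. Then $W$ has an eigenvalue at least $2^{20P}$. Its unit eigenvector $(w_0,w)$ satisfies $|w_0+w\cdot x|\le2^{-9P}$ on $\{r>0\}$. This set is nonempty and $\|x\|_2\le2^P$ on it, so $\|w\|_2\ge2^{-2P}$. Hence $\{r>0\}$ lies in a slab of half-width $2^{-7P}$, and
\[
D(r>0)\le K2^{B/2}2^{-7P}\le2^{-5P}.
\]
But validity and $r\le\Gamma$ give $D(r>0)\ge1/(P\Gamma)$, a contradiction. So there are at most $P^2$ slab tests. By Markov's inequality, each aborts with probability at most $2P^{-3}$.

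When $u$ is defined, the empirical second moment matrix $M$ of $W^{1/2}\hat x$ satisfies $M\succeq P^{-3}I$. The vectors $(1,u(x))$ and $M^{-1/2}W^{1/2}\hat x$ are both linear in $\hat x$ and have identity empirical second moment. They therefore differ by an orthogonal map. Thus $\|u\|_2^2\le P^3(P^2+1)\le P^6$ on $\{r>0\}$, and the true second moment matrix of $(1,u)$ is within $P^3\cdot P^{-4}$ of $I$.\qed

\subsection{Proof of Lemma~\ref{lem:pieces}}

Let $\chi(x,z)=\exp(-(x-z)^\top\Sigma^{-1}(x-z)/4)$. For a probability measure $\varpi$ on $\R^d$, let $\chi_\varpi(x)=\int\chi(x,z)\,d\varpi(z)$. Expanding the divergence shows that the objective in $\Psi_3$ equals
\[
2\big(I(X;Z)-\E\log\chi(X,Z)\big)
\]
plus a constant that does not depend on $Z$. If $Z$ has law $\varpi$, the Gibbs variational principle gives
\[
I(X;Z)-\E\log\chi(X,Z)\ge-\E\log\chi_\varpi(X).
\]
Equality holds when the law of $Z$ given $X=x$ is $\chi(x,z)\,d\varpi(z)/\chi_\varpi(x)$.

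Choose $\varpi$ to maximize $\E\log\chi_\varpi(X)$. To see that a maximizer exists, project $z$ onto the convex hull of the support of $\rho$ in the norm given by $\Sigma^{-1}$. This only increases $\chi(X,z)$. On measures supported in that compact hull, the functional is weakly continuous.

Let $T(z)=\E[\chi(X,z)/\chi_\varpi(X)]$. Perturbing $\varpi$ towards a point mass shows that $T(z)\le1$ for all $z\in\R^d$. Since $\int T\,d\varpi=1$, we have $T=1$ almost everywhere under $\varpi$. Hence the conditional law above defines a $Z$ whose law is $\varpi$, and this $Z$ attains the infimum.

Given $Z=z$, the point $X$ has density $\rho(x)\chi(x,z)/\chi_\varpi(x)$. Therefore, for every $\lambda$,
\[
\E\big[e^{\lambda\cdot(X-z)-\lambda^\top\Sigma\lambda}\mid Z=z\big]
=\E\Big[\frac{\chi(X,z+2\Sigma\lambda)}{\chi(X,z)}\ \Big|\ Z=z\Big]
=T(z+2\Sigma\lambda)\le1.
\]
Differentiating at $\lambda=0$, where equality holds, gives $\E[X\mid Z]=Z$.\qed

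\section{Omitted Proofs from Section~\ref{sec:learn}}\label{app:learn}

\subsection{Proof of Lemma~\ref{lem:approx}}

We first use a counting argument that goes back to Vitushkin; see \cite{YC04}. Divide $[-R,R]^{k'}$ into $n^{k'}$ closed cubes. Call a cube, or a face of a cube, \emph{mixed} if it meets both $A$ and its complement. Every mixed cube has a minimal mixed face, possibly itself, of dimension $j\ge1$. We count these faces within one $j$-dimensional affine subspace $F$ of the grid.

If $j=1$, then $A$ and its complement split $F$ into at most $2k$ intervals, so $F$ contains at most $4k$ mixed edges. If $j\ge2$, no facet of a minimal mixed face is mixed, and adjacent facets intersect. So its relative boundary lies entirely in $A$ or entirely outside $A$. Its relative interior then contains a whole connected component of $F\setminus A$ or of $F\cap A$. Hence $F$ contains at most $2k$ such faces.

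The grid has $O_k(n^{k'-1})$ affine subspaces of positive dimension, and each face lies in at most $2^k$ cubes. So the mixed cubes have total volume $O_k(R^{k'}/n)$. Let $\mathcal B$ be their union together with the exterior of the box. Choose $R$ and then $n$, depending only on $k$ and $\eta$, so that $\mathcal B$ has standard Gaussian measure at most $\eta/4$.

Let $S$ be the union of the cubes contained in $A$. As $A$ varies, only finitely many pairs $(S,\mathcal B)$ occur. For each pair, fix a polynomial $p$ within $\eta/4$ of $\1_S$ in Gaussian $L_1$. Then
\[
|\1_A-p|\le\phi:=|\1_S-p|+\1_{\mathcal B}.
\]
The function $\phi$ has Gaussian mean at most $\eta/2$, has polynomial growth, and is continuous almost everywhere.

Suppose that $U_j$ matches the first $j$ Gaussian moments to within $1/j$ in every direction. By the method of moments and the Cram\'er--Wold theorem, $U_j$ converges in law to the standard Gaussian. Each fixed moment of $\|U_j\|_2$ is eventually bounded, so $\E\phi(U_j)$ converges to the Gaussian mean of $\phi$. This holds for every such sequence. Hence there are $t$ and $\delta$ for which the hypothesis of the lemma forces $\E\phi(U)\le\eta$. Since there are finitely many functions $\phi$ and polynomials $p$, one choice of $t,\delta,C$ works for all of them.\qed

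\subsection{Examples of Simple Functions}\label{app:examples}

If $\sigma$ is monotone, each set $\{\sigma(w\cdot x)>s\}$ is empty, all of $\R^d$, or an open or closed halfspace. So every monotone neuron is $1$-simple.

A network with $n$ neurons has the form $f(x)=g_\vartheta(Wx)$, where $W$ has $n$ rows and $\vartheta$ lists the remaining weights and biases. For an affine subspace $F$, the sets $F\cap\{f>s\}$ and $W(F)\cap\{g_\vartheta>s\}$ have the same number of connected components. The same holds for their complements in $F$ and $W(F)$.

Suppose that the activations come from a fixed finite list of functions defined by arithmetic, comparisons, $\exp$, and $\log$. As $\vartheta$, $s$, and $W(F)$ vary, these subsets of $\R^n$ form a definable family in the real exponential field, which is o-minimal \cite{Wil96}. The members of such a family have a uniformly bounded number of connected components \cite{vdD98}. So $f$ is $k$-simple, with $k$ independent of $d$ and of the weights.

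The same argument covers Boolean functions of a bounded number of halfspaces, and polynomial threshold functions of bounded degree in a bounded number of linear forms. Finally, a convex set is connected and its complement in an affine subspace has at most two components. So a convex set that depends on $k\ge2$ linear forms is $k$-simple.

\end{document}
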